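# Kolmogorov–Arnold Representations with Linear Inner Functions on Fractals: Dimension Thresholds and Approximation Rates in Besov Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The case for Kolmogorov–Arnold networks (KANs) rests on smooth targets having short superpositions with smooth components. On a cube this is false. We show that on fractals it is decided by the dimension. On an Ahlfors $n$-regular set with $n<k$, every Besov function is an exponentially convergent series of functions of $k$ random linear forms, with no loss of smoothness in the outer functions. For $n>k$ this fails on every such set. We also determine exactly when finitely many terms suffice: $m$ generic terms represent all continuous functions on all sets of dimension $n$ if and only if $n<k(1-2^{-m})$. The case $m=1$ is Mañé's projection theorem. For KANs ($k=1$), one hidden layer of logarithmic width attains the optimal Besov-norm rate when $n<1$. For $n\ge1$ we obtain the width exponent $\max\{n/2,n-1\}$ in $L^2$-based Besov norms, in any ambient dimension. A learning guarantee follows.

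## 1 Introduction

Kolmogorov [16] proved that every continuous function on $[0,1]^d$ is a sum of $2d+1$ univariate *outer* functions of fixed additive *inner* functions. The inner functions cannot be taken continuously differentiable [32], and an entropy count shows that Lipschitz inner functions force the outer functions to be rougher than the target. Fast rates for KANs are therefore proved by assuming a smooth representation [20]; see also [19]. Results for whole smoothness classes, such as those of Kratsios, Kim and Furuya [18] for Besov functions on domains and fractals, instead emulate multivariate splines by deep networks. They do not produce a short superposition.

This paper asks when a short superposition exists on a fractal with the simplest possible inner functions, linear ones:
$$
f(x)=\sum_j g_j(A_jx),\qquad A_j\in\mathbb R^{k\times d},\quad g_j:\mathbb R^k\to\mathbb R,\quad 1\le k<d. \tag{1}
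$$
For $k=1$ this is a KAN with one hidden layer. General $k$ corresponds to Hilbert's question about superpositions of functions of fewer variables.

**Why Should Fractals Admit Smooth Superpositions?** Radon inversion writes a bump as an average of ridge functions, each supported in a tube through the bump. A finite sample of these ridge functions leaves errors along the tubes. In a cube, every tube meets many cells. In a set of dimension below $k$, a typical tube meets only boundedly many, so the errors can be corrected at finer scales.

**Contribution:** We prove the following for $k=1$, and the analogous statements for every $k$. Here $s$ is the smoothness of the target, and $\varepsilon$ is the error in a Besov norm of order $\alpha<s$.

| Dimension | Result | Theorem |
|---|---|---|
| $n<1$ | exponentially convergent series with no loss of smoothness; false for $n>1$ | 1 |
| $n<1-2^{-m}$ | exact $m$-term representation of every continuous function; the threshold is sharp | 2 |
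| $n<1$ | width $O(\log(1/\varepsilon))$ | 3 |
| $n\ge 1$, $p=2$ | width $\varepsilon^{-\max\{n/2,\,n-1\}/(s-\alpha)}$, up to logarithms | 3 |

### 1.1 Related Works

The closest results concern a single projection. A generic linear map into $\mathbb R^k$ is injective on a set of box dimension $n<k/2$ [22, 28]. Its inverse is Hölder, in general with exponent less than one [12]. For $n<k$ one gets injectivity off a null set [3]. Theorems 1 and 2 hold at every point and pass the barrier $k/2$, and Theorem 1 avoids the Hölder loss.

The duality between superpositions and separation of measures is due to Sternfeld [30]. The peeling criterion in Lemma 6 is due to Sproston and Straus [29], and we include its short proof. What is new in Theorem 2 is the dimension threshold and its sharpness. Its counterexample uses a digit construction of the kind found in [5, 15]. A similar exponent occurs for Kakeya sets of higher rank in finite vector spaces [17], and finite point sets are treated in [23].

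On a $d$-dimensional ball, $m$ ridge functions achieve the rate $m^{-s/(d-1)}$ and no better [21, 27]; see [9] for general $k$. Rates governed by the dimension of a fractal are known for deep ReLU networks [24, 25]. The construction of [18] has depth $O(d)$. Its stated size counts $2^i$ splines at level $i$, whereas the cube carries about $2^{id}$, so that argument gives size $O(\varepsilon^{-d/(s-\alpha)})$. Our proof for $n\ge k$ borrows importance sampling of random features from [2]. It also uses the principle that generic projections have bounded density above dimension $2k$ [26].

**Organization.** Section 2 fixes the splines, networks and function spaces. Section 3 states the results. Appendices A, B and C prove Theorems 1, 2 and 3.

## 2 Background

Throughout, $1\le k<d$. A *Gaussian matrix* is a $k\times d$ matrix with independent standard normal entries. It satisfies
$$
\mathbb P(|Au|\le t)\lesssim (t/|u|)^k\qquad(u\neq0). \tag{2}
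$$
Implicit constants may depend on the set and on the fixed parameters, including $d$.

### 2.1 Cardinal B-Splines

Let $\mathcal N_I$ be the cardinal B-spline of degree $I$, supported on $[0,I+1]$. Put
$$
\psi(x)=\prod_{l=1}^d\mathcal N_I(x_l),\qquad \psi_{i,z}(x)=\psi(2^ix-z)\qquad(i\ge0,\ z\in\mathbb Z^d).
$$
There is a finite combination $\lambda$ of point evaluations in $\operatorname{supp}\psi$ with $\lambda(\psi(\cdot-z))=\mathbf 1_{z=0}$. Set $\lambda_{i,z}(h)=\lambda\big(h(2^{-i}(\cdot+z))\big)$ and $Q_ih=\sum_z\lambda_{i,z}(h)\psi_{i,z}$. This quasi-interpolant reproduces polynomials of degree at most $I$ and satisfies $Q_iQ_{i-1}=Q_{i-1}$. For integers $0\le r\le t<I$,
$$
\|h-Q_ih\|_{C^r}\lesssim 2^{-i(t-r)}\|h\|_{C^t}. \tag{3}
$$
See [4]. We use the same notation in $k$ variables.

### 2.2 Shallow Kolmogorov–Arnold Networks

**Definition 1.** A *shallow $k$-KAN* is a finite sum (1) in which each $g_j$ is a finite linear combination of dilated and translated $k$-variate B-splines. Its *width* is the number of terms. Its *size* is the total number of B-splines.

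For $k=1$ this is a KAN in the sense of [20] with a linear first layer. It is also a Res-KAN in the sense of [18], with one hidden layer and one neuron for each B-spline.

### 2.3 Besov Spaces on Fractals

Let $0<n\le d$. A compact set $\mathcal X\subset\mathbb R^d$ is *Ahlfors $n$-regular* if $\mu=\mathcal H^n|_{\mathcal X}$ satisfies $\mu(B(x,t))\asymp t^n$ for $x\in\mathcal X$ and $0<t\le1$.

**Definition 2.** For $s>0$ and $1\le p,q\le\infty$, the space $B^s_{p,q}(\mathcal X)\subset L^p(\mu)$ is the trace of $B^{s+(d-n)/p}_{p,q}(\mathbb R^d)$, with the quotient norm. We put $B^0_{p,q}(\mathcal X)=L^p(\mu)$.

This is the definition in [31]. For $d-1<n<d$ it agrees with the intrinsic definition used in [18], by the trace theorems in [13].

Let $Z_i=\{z\in\mathbb Z^d:\operatorname{supp}\psi_{i,z}\cap\mathcal X\ne\emptyset\}$. Regularity gives
$$
\#Z_i\lesssim2^{in},\qquad \#(Z_i\cap B(y,R))\lesssim R^n\qquad(y\in\mathbb R^d,\ R\ge1). \tag{4}
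$$
For $c=(c_i)_{i\ge0}$ with $c_i\in\mathbb R^{Z_i}$, define
$$
\|c\|_{b^s}=\big\|\big(2^{i(s-n/p)}\|c_i\|_p\big)_i\big\|_{\ell^q},\qquad Sc=\sum_i\sum_{z\in Z_i}c_{i,z}\psi_{i,z}\big|_{\mathcal X}.
$$
By DeVore and Popov [7], for $0<t<I$ the space $B^t_{p,q}$ on a cube consists of the B-spline series with $(2^{i(t-d/p)}\|c_i\|_p)_i\in\ell^q$, and the infimum of these sequence norms is an equivalent norm. Splines that miss $\mathcal X$ do not affect the trace. Hence, for $I>s+d$,
$$
\|f\|_{B^s_{p,q}(\mathcal X)}\asymp\inf\{\|c\|_{b^s}:Sc=f\}. \tag{5}
$$

## 3 Main Results

The first theorem is a Kolmogorov–Arnold representation that preserves smoothness. Note that $B^{s+(k-n)/p}_{p,q}(\mathbb R^k)$ is the space whose traces on $n$-regular subsets of $\mathbb R^k$ have smoothness exactly $s$.

**Theorem 1 (Smooth Superpositions).** *Let $\mathcal X\subset\mathbb R^d$ be Ahlfors $n$-regular.*

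1. *Let $n<k$, $1\le p,q\le\infty$ and $s>n/p$. For almost every sequence $(A_j)_{j\ge1}$ of independent Gaussian matrices there is $c>0$ with the following property. Every $f\in B^s_{p,q}(\mathcal X)$ is a uniformly convergent series $f=\sum_jg_j\circ A_j$ with continuous $g_j$ such that, for each $0<\alpha\le s$,*
$$
\|g_j\|_{B^{\alpha+(k-n)/p}_{p,q}(\mathbb R^k)}+\|g_j\circ A_j\|_{B^\alpha_{p,q}(\mathcal X)}\le C_\alpha\,e^{-c(s-\alpha)j}\,\|f\|_{B^s_{p,q}(\mathcal X)}. \tag{6}
$$
*Moreover, $g_j=0$ whenever $\|A_j\|>2$.*

2. *Let $n>k$ and $sk/n<\alpha<s$. Then some $f\in B^s_{\infty,\infty}(\mathcal X)$ has no representation (1) with $\sup_j\|A_j\|<\infty$ and $\|g_j\|_{B^\alpha_{\infty,\infty}}$ decaying exponentially, even if the $A_j$ may depend on $f$.*

3. *The series cannot in general be finite. For each $0<n<k$ there is an Ahlfors $n$-regular set on which, for $0<s<1$, no finite tuple $A_1,\dots,A_m$ represents every $s$-Hölder function with $s$-Hölder outer functions.*

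*Proof.* See Appendix A. ∎

If the outer functions need only be continuous, finitely many terms suffice, and their number can be determined exactly. Call $(A_1,\dots,A_m)$ *basic* for $\mathcal X$ if every $f\in C(\mathcal X)$ equals $\sum_{j\le m}g_j\circ A_j$ on $\mathcal X$ with continuous $g_j$. Write $\dim_P$ and $\dim_H$ for packing and Hausdorff dimension. Both equal $n$ on an Ahlfors $n$-regular set.

**Theorem 2 (The Exact Number of Terms).** *Let $m\ge1$.*

1. *If $\mathcal X\subset\mathbb R^d$ is compact and $\dim_P\mathcal X<k(1-2^{-m})$, then almost every $m$-tuple is basic. One can take $\|g_j\|_\infty\le2^m\|f\|_\infty$.*

2. *For every $n$ with $k(1-2^{-m})\le n<k$ there is an Ahlfors $n$-regular $\mathcal X\subset\mathbb R^d$ for which no $m$-tuple is basic. For each tuple, some polynomial of degree $m$ is at positive uniform distance on $\mathcal X$ from all sums (1), whatever the outer functions.*

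3. *If $\mathcal X$ is compact and $\dim_H\mathcal X>k$, then almost no $m$-tuple is basic.*

*Proof.* See Appendix B. ∎

Thus the number of terms needed for sets of dimension $n<k$ is
$$
\Big\lfloor\log_2\frac{k}{k-n}\Big\rfloor+1 .
$$
On a set of dimension $10$, for example, Mañé's theorem uses one function of $21$ variables. Theorem 2 uses four functions of $11$ variables.

The next theorem covers all dimensions.

**Theorem 3 (Approximation by Shallow KANs in Besov Norm).** *Let $\mathcal X$ be Ahlfors $n$-regular, $0\le\alpha<s$, $1\le p,q\le\infty$ and $\eta>0$. If $n\ge k$, assume $p=2$. Let the spline degree be sufficiently large. For $0<\varepsilon<1/2$ put $G=\varepsilon^{-1/(s-\alpha)}$.*

*There is a linear space $V_\varepsilon$ of shallow $k$-KANs, all with the same matrices $A_j$, such that $\dim V_\varepsilon\lesssim G^n$ and*
$$
\inf_{\hat f\in V_\varepsilon}\|f-\hat f\|_{B^\alpha_{p,q}(\mathcal X)}\le\varepsilon\|f\|_{B^s_{p,q}(\mathcal X)}\qquad\text{for all }f\in B^s_{p,q}(\mathcal X).
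$$

1. *If $n<k$, the networks have width $O(\log G)$ and size $O(G^n\log G)$. The $A_j$ can be the initial terms of almost any sequence of independent Gaussian matrices.*

2. *If $n\ge k$, the networks have width $O(G^{w}\log^2G)$ and size $O(G^{w+k+\eta})$, where $w=\max\{n/2,\ n-k\}$.*

*Proof.* See Appendix C. ∎

**Corollary 1 (Learning).** *Let $\mathcal X$ be Ahlfors $n$-regular, $\|f\|_{B^s_{2,q}(\mathcal X)}\le1$ and $|f|\le1$. Observe $N\ge2$ independent copies of $(X,Y)$, where $X$ has law $P\lesssim\mu$, $\mathbb E[Y|X]=f(X)$ and $\operatorname{Var}(Y|X)\le\sigma^2$. Least squares over a suitable $V_\varepsilon$, truncated to $[-1,1]$, satisfies*
$$
\mathbb E\|\hat f-f\|_{L^2(P)}^2\lesssim\Big(\frac{\log N}{N}\Big)^{2s/(2s+n)}.
$$
*The width is $O(\log N)$ if $n<k$, and $O(N^{w/(2s+n)}\log^2N)$ otherwise.*

*Proof.* See Appendix C. ∎

### 3.1 Implications: Optimality and the Comparison with MLPs

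The entropy numbers of the embedding $B^s_{p,q}(\mathcal X)\to B^\alpha_{p,q}(\mathcal X)$ have order $l^{-(s-\alpha)/n}$ [31, §20]. By Carl's inequality, the exponent $n$ in $\dim V_\varepsilon$ cannot be lowered. Among networks whose B-splines are fixed in advance, the size exponent in Theorem 3 is therefore optimal for $n<k$, and optimal up to $\eta$ for $n\ge2k$.

For $k=1$, $\alpha=0$ and integer $n\ge2$, the width exponent $n-1$ cannot be lowered even with arbitrary outer functions. To see this, take $\mathcal X$ to be an $n$-dimensional ball and apply [21]. The range $n\ge2$ contains all the fractals considered in [18] when $d\ge3$.

It is concluded in [18] that approximation theory gives KANs no advantage over multilayer perceptrons (MLPs). Our results do not reduce the total number of parameters, but they do reduce the number of hidden units. A one-hidden-layer MLP with a fixed piecewise polynomial activation needs $\varepsilon^{-n/s}$ units for $L^2(\mu)$ error $\varepsilon$, up to logarithms, by the pseudodimension lower bounds of [1]. With trainable activations, the count drops to $\varepsilon^{-(n-1)/s}$ up to logarithms for $n\ge2$, and to $O(\log(1/\varepsilon))$ for $n<1$.

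## 4 Conclusion

Below dimension $k$, Besov functions are exponentially convergent sums of equally smooth functions of $k$ linear forms. Continuous functions there are finite sums, whose worst-case length we determined exactly. Above dimension $k$, the first statement fails for all linear inner maps and the second fails for generic ones.

Three questions remain. Theorems 1 and 2 do not decide the case $n=k$. We do not know whether finitely many terms can give Hölder outer functions when $k/2\le n<k$. Finally, Theorem 3(2) is limited to $p=2$, and we do not claim that its exponent $n/2$ is optimal for $k\le n<2k$.

## Appendix A. Proof of the Smooth Superposition Theorem

Fix integers $r>s+d$ and $I\ge r+2d$, and let $\ell=\sqrt d\,(I+1)$ be the diameter of $\operatorname{supp}\psi$.

In proving Theorem 1(1) and Theorem 3 we may assume that $d-k$ is even. Otherwise, before choosing $r$ and $I$, regard $\mathcal X$ as a subset of $\mathbb R^{d+1}$. This does not change $B^s_{p,q}(\mathcal X)$, by the trace theorem for hyperplanes, and deleting a column of a Gaussian matrix leaves a Gaussian matrix.

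### A.1 Correcting Approximate Splines

For $h\in C^r(\mathbb R^d)$ put
$$
[h]_i=\Big\|\big(\|h\|_{C^r(B(z,4\ell))}\big)_{z\in Z_i}\Big\|_{\ell^p}.
$$

**Lemma 1 (Re-expansion).** *There are linear maps $T_i$ with $S(T_ih)=h(2^i\cdot)|_{\mathcal X}$, such that $(T_ih)_l=0$ for $l<i$ and*
$$
\|(T_ih)_l\|_p\le C_0\,2^{-(l-i)(r-n/p)}[h]_i\qquad(l\ge i). \tag{7}
$$
*Consequently, for $0\le\alpha\le s$,*
$$
\|h(2^i\cdot)\|_{B^\alpha_{p,q}(\mathcal X)}\lesssim2^{i(\alpha-n/p)}[h]_i. \tag{8}
$$

*Proof.* Let $H=h(2^i\cdot)$. On $\mathcal X$ we have
$$
H=Q_iH+\sum_{l>i}Q_l(H-Q_{l-1}H).
$$
For $v\in Z_l$, define $(T_ih)_{l,v}$ to be $\lambda_{i,v}(H)$ if $l=i$, and $\lambda_{l,v}(H-Q_{l-1}H)$ if $l>i$.

Given $v\in Z_l$, pick $x\in\mathcal X\cap\operatorname{supp}\psi_{l,v}$, and pick $z\in Z_i$ with $x\in\operatorname{supp}\psi_{i,z}$. The coefficient depends only on the values of $H$ in $B(x,3\ell2^{-l})\subset2^{-i}B(z,4\ell)$. For $l>i$ it vanishes on polynomials of degree less than $r$. By Taylor's theorem it is
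$$
O\big(2^{-(l-i)r}\|h\|_{C^r(B(z,4\ell))}\big).
$$
By (4), each $z$ is picked $O(2^{(l-i)n})$ times. This proves (7).

For $\alpha>0$, (8) follows from (5) and (7). For $\alpha=0$ it follows from $\mu(2^{-i}B(z,4\ell))\lesssim2^{-in}$. ∎

The next lemma shows that imitating the splines to a fixed accuracy is enough for an exact expansion.

**Lemma 2 (Correction).** *Let $\varepsilon_0=1/(4C_0)$. Suppose that functions $\rho_{i,z}\in C^r(\mathbb R^d)$ satisfy*
$$
\Big[\sum_{z\in Z_i}a_z\big(\psi(\cdot-z)-\rho_{i,z}\big)\Big]_i\le\varepsilon_0\|a\|_p\qquad(i\ge0,\ a\in\mathbb R^{Z_i}). \tag{9}
$$
*Then every $f\in B^s_{p,q}(\mathcal X)$ can be written in $L^p(\mu)$ as*
$$
f=\sum_if_i,\qquad f_i=\sum_{z\in Z_i}c_{i,z}\,\rho_{i,z}(2^i\cdot),\qquad\|c\|_{b^s}\lesssim\|f\|_{B^s_{p,q}(\mathcal X)}.
$$
*Moreover, $\|f_i\|_{B^\alpha_{p,q}(\mathcal X)}\lesssim2^{-i(s-\alpha)}\|f\|_{B^s_{p,q}(\mathcal X)}$ for $0\le\alpha\le s$.*

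*Proof.* For $c\in b^s$ let $h_i=\sum_zc_{i,z}(\psi(\cdot-z)-\rho_{i,z})$ and $Ec=\sum_iT_ih_i$. By (7) and (9),
$$
2^{l(s-n/p)}\|(Ec)_l\|_p\le\frac14\sum_{i\le l}2^{-(l-i)(r-s)}\,2^{i(s-n/p)}\|c_i\|_p .
$$
Since $r-s\ge1$, Young's inequality gives $\|E\|_{b^s\to b^s}\le1/2$.

As $s>0$, all the series involved converge absolutely in $L^p(\mu)$. Hence
$$
S(c-Ec)=Sc-\sum_ih_i(2^i\cdot)=\sum_i\sum_zc_{i,z}\,\rho_{i,z}(2^i\cdot).
$$
Write $f=Sb$ using (5), and take $c=(1-E)^{-1}b$. The last claim follows from (8), because (9) implies $[\sum_zc_{i,z}\rho_{i,z}]_i\lesssim\|c_i\|_p$. ∎

### A.2 Splines as Averages of Ridge Functions

The following is a form of the classical Radon inversion formula [11]. Let $\mathcal S$ be the set of $k\times d$ matrices whose $k$ singular values lie in $[1,2]$.

**Lemma 3.** *Let $A$ be a Gaussian matrix. There is $c_0>0$ such that, for measurable $F\ge0$,*
$$
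\mathbb E\Big[\mathbf 1_{\mathcal S}(A)\int_{\mathbb R^k}F(A^\top u)\,du\Big]=c_0\int_{\mathbb R^d}F(\xi)|\xi|^{k-d}\,d\xi. \tag{10}
$$
*The functions*
$$
\gamma_A(v)=\frac{\mathbf 1_{\mathcal S}(A)}{c_0(2\pi)^d}\int_{\mathbb R^k}\hat\psi(A^\top u)\,|A^\top u|^{d-k}e^{\mathrm iu\cdot v}\,du \tag{11}
$$
*are real, supported in $B(0,2\ell)$, and uniformly bounded in $C^{I-d}(\mathbb R^k)$. They satisfy $\mathbb E\,\gamma_A(Ay)=\psi(y)$ for all $y\in\mathbb R^d$.*

*Proof.* The left side of (10) defines a nonzero, locally finite measure that is rotation invariant and homogeneous of degree $k$. This gives (10).

We have $|\hat\psi(\xi)|\lesssim(1+|\xi|)^{-I-1}$, and $|A^\top u|\asymp|u|$ on $\mathcal S$. This gives the $C^{I-d}$ bound. The formula for the expectation follows from (10) and Fourier inversion.

Finally, $\gamma_A$ is a constant multiple of the density of the push-forward under $A$ of $(-\Delta)^{(d-k)/2}\psi(y)\,dy$. As $d-k$ is even, this measure is real and supported in $B(0,\ell)$. ∎

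**Lemma 4 (Sampling Below Dimension $k$).** *Let $n<k$. Almost surely there is an integer $M$ such that, with $m_i=M(i+1)$, condition (9) holds for functions*
$$
\rho_{i,z}(y)=\frac1{m_i}\sum_{j\le m_i}\chi_{i,z}(A_j)\,\tilde\gamma_{A_j}\big(A_j(y-z)\big).
$$
*Here $\tilde\gamma_A=Q_L\gamma_A$, and $\chi_{i,z}(A)$ is the indicator that no $z'\in Z_i$ has both $|z'-z|>R$ and $|A(z'-z)|\le11\ell$. The constants $L$ and $R$ are deterministic.*

*Proof.* Let $R\ge5\ell$, to be fixed at the end. Implicit constants in this proof do not depend on $R$, $L$, $M$ or $i$.

By (3), the $\tilde\gamma_A$ are uniformly bounded in $C^{r+1}$. They are supported in $B(0,3\ell)$ and vanish if $\|A\|>2$. Again by (3), we can choose $L=L(R)$ so that
$$
\|\mathbb E\tilde\gamma_A(A\,\cdot)-\psi\|_{C^r}\le R^{-k}.
$$

**Step 1: Few tubes are discarded.** By (2) and (4), and since $n<k$,
$$
\mathbb P(\chi_{i,z}(A)=0)\lesssim\sum_{z'\in Z_i,\ |z'-z|>R}|z'-z|^{-k}\lesssim R^{n-k}.
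$$
Put $\kappa=(k-n)^2/(2k)$. Interpolating between this bound and (2), we get for $z,z'\in Z_i$
$$
\pi_{z,z'}:=\mathbb P\big(\chi_{i,z}(A)=0,\ |A(z'-z)|\le11\ell\big)\lesssim R^{-\kappa}(1+|z-z'|)^{-(k+n)/2}. \tag{12}
$$

**Step 2: Concentration.** Consider two conditions at level $i$:

- (a) $\big\|\psi-m_i^{-1}\sum_{j\le m_i}\tilde\gamma_{A_j}(A_j\cdot)\big\|_{C^r(B(0,R+4\ell))}\le2R^{-k}$.
- (b) For all $z,z'\in Z_i$, the event in (12) occurs for at most $m_i(\pi_{z,z'}+R^{-k})$ of the matrices $A_1,\dots,A_{m_i}$.

For (a), apply Hoeffding's inequality to each derivative of order at most $r$ at the points of a finite net of the ball. The $C^{r+1}$ bound controls the remaining points. For (b), apply it to each of the $O(2^{2in})$ pairs. The probability that (a) or (b) fails is at most $C_R2^{2in}e^{-c_RM(i+1)}$.

The sum of these bounds over $i$ tends to $0$ as $M\to\infty$. So, almost surely, some $M$ makes both conditions hold at every level.

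**Step 3: Schur's test.** Let $K(z,z')=\|\psi(\cdot-z)-\rho_{i,z}\|_{C^r(B(z',4\ell))}$.

The function $\tilde\gamma_A(A(\cdot-z))$ vanishes on $B(z',4\ell)$ unless $|A(z'-z)|\le11\ell$. By the definition of $\chi_{i,z}$, every term of $\rho_{i,z}$ therefore vanishes on $B(z',4\ell)$ when $|z-z'|>R$. So $K(z,z')=0$ for such pairs.

When $|z-z'|\le R$, condition (a) bounds the error of the full average, and (b) bounds the discarded terms. This gives $K(z,z')\lesssim R^{-k}+\pi_{z,z'}$.

Since $(k+n)/2>n$, estimates (4) and (12) bound all row and column sums of $K$ by $O(R^{n-k}+R^{-\kappa})$. Fix $R$ so that this is at most $\varepsilon_0$. Schur's test gives (9). ∎

### A.3 Proof of Theorem 1

**Part 1.** Take $\rho_{i,z}$ from Lemma 4 and the coefficients $c_{i,z}$ from Lemma 2. Put $a_i=2^{i(s-n/p)}\|c_i\|_p$, so that $\|a\|_{\ell^q}\lesssim\|f\|_{B^s_{p,q}(\mathcal X)}$. Define
$$
g_j=\sum_{i:\,m_i\ge j}g_{j,i},\qquad g_{j,i}(v)=\frac1{m_i}\sum_{z\in Z_i}c_{i,z}\,\chi_{i,z}(A_j)\,\tilde\gamma_{A_j}(2^iv-A_jz).
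$$
If two nonzero terms of $g_{j,i}$, indexed by $z$ and $z'$, have intersecting supports, then $|A_j(z-z')|\le6\ell$. Hence $|z-z'|\le R$, so the supports have bounded overlap.

In particular, $\|g_{j,i}\|_\infty\lesssim m_i^{-1}2^{-i(s-n/p)}a_i$. As $s>n/p$, the double series converges absolutely and uniformly. Thus each $g_j$ is continuous, and $\sum_jg_j\circ A_j=\sum_if_i=f$.

Let $t=\alpha+(k-n)/p$, so $0<t<r$. Bounded overlap also gives, for $|\beta|\le r$,
$$
\|\partial^\beta g_{j,i}\|_{L^p(\mathbb R^k)}\lesssim2^{i(|\beta|-k/p)}\|c_i\|_p=2^{i(|\beta|-t)}\,2^{-i(s-\alpha)}a_i .
$$
So the $r$-th modulus of smoothness satisfies
$$
\omega_r(g_{j,i},2^{-l})_p\lesssim\min\{1,2^{(i-l)r}\}\,2^{-it}\,2^{-i(s-\alpha)}a_i.
$$
Only levels $i\ge j/M-1$ contribute to $g_j$. Young's inequality yields
$$
\|g_j\|_{B^t_{p,q}(\mathbb R^k)}\lesssim\big\|(2^{-i(s-\alpha)}a_i)_{i\ge j/M-1}\big\|_{\ell^q}\lesssim2^{-(s-\alpha)j/M}\|a\|_{\ell^q}.
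$$

Finally, $g_{j,i}\circ A_j=h(2^i\cdot)$ with $[h]_i\lesssim\|c_i\|_p$, by the support property in Step 3 of Lemma 4. Then (5), (7) and Young's inequality give the same bound for $\|g_j\circ A_j\|_{B^\alpha_{p,q}(\mathcal X)}$. This proves (6).

**Part 2.** We use the classical entropy argument of Vitushkin and Kolmogorov. For $l\in\mathbb N$, let $\mathcal K_l$ be the closure in $C(\mathcal X)$ of the set of sums (1) with $\|A_j\|\le l$ and $\|g_j\|_{B^\alpha_{\infty,\infty}}\le le^{-j/l}$.

To describe such a sum to accuracy $\varepsilon$, it is enough to keep $O(\log(1/\varepsilon))$ terms. Each outer function, restricted to a fixed ball, needs $\varepsilon^{-k/\alpha-o(1)}$ bits. Each matrix needs $O(\log(1/\varepsilon))$ bits, since the outer functions are uniformly Hölder. So $\mathcal K_l$ has metric entropy at most $\varepsilon^{-k/\alpha-o(1)}$.

On the other hand, placing bumps of either sign at $\varepsilon^{1/s}$-separated points of $\mathcal X$ shows that every ball of $B^s_{\infty,\infty}(\mathcal X)$ has entropy $\gtrsim\varepsilon^{-n/s}$ in $C(\mathcal X)$. Since $n/s>k/\alpha$, no $\mathcal K_l$ contains such a ball. By Baire's theorem the sets $\mathcal K_l$ do not cover $B^s_{\infty,\infty}(\mathcal X)$.

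**Part 3.** Let $(v_l)_{l\ge1}$ be a sequence of unit vectors in which every finite word from a countable dense subset of the sphere occurs. Take a large integer $b$, and put $\theta=b^{-1/n}\le1/3$. Since $n<d$, there are $4\theta$-separated sets $F_l$ of $b$ points in the closed unit ball, each containing $0$ and $v_l$. The set
$$
\mathcal X=\Big\{\sum_{l\ge1}\theta^ly_l:\ y_l\in F_l\Big\}
$$
is Ahlfors $n$-regular.

Suppose that $A_1,\dots,A_m$ represent all $s$-Hölder functions with $s$-Hölder outer functions. By the open mapping theorem we can take $\|g_j\|_{C^s}\le C\|f\|_{C^s}$.

Given $\varepsilon>0$, choose $l$ with $|A_jv_{l+j}|\le\varepsilon$ for all $j\le m$. This is possible because each $A_j$ has a nontrivial kernel. For $\omega\in\{0,1\}^m$ put $x_\omega=\sum_j\omega_j\theta^{l+j}v_{l+j}\in\mathcal X$.

The function $f(x)=(\theta^{l+m}/2-|x|)_+^s$ has $C^s$ norm $O(1)$ and vanishes at every $x_\omega$ with $\omega\neq0$. For the $j$-th term of its representation, pair the vertices that differ in coordinate $j$. This gives
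$$
(\theta^{l+m}/2)^s=\sum_\omega(-1)^{|\omega|}f(x_\omega)\lesssim Cm2^m(\varepsilon\theta^l)^s,
$$
which is false for small $\varepsilon$. ∎

## Appendix B. Proof of the Exact Number of Terms

We write $\|\nu\|$ for the total variation of a signed measure and $A\nu$ for its push-forward. The map
$$
U:\bigoplus_{j\le m}C(A_j\mathcal X)\to C(\mathcal X),\qquad U(g_1,\dots,g_m)=\sum_jg_j\circ A_j,
$$
has adjoint $U^*\nu=(A_j\nu)_j$. By Tietze's theorem, the tuple is basic exactly when $U$ is onto. This holds exactly when $U^*$ is bounded below.

### B.1 Sufficiency

Define $\mathcal X_0=\mathcal X$ and
$$
\mathcal X_j=\{x\in\mathcal X_{j-1}:\ A_jx=A_jy\text{ for some }y\in\mathcal X_{j-1}\setminus\{x\}\}.
$$
The idea is that each step doubles the gap between $k$ and the dimension.

**Lemma 5.** *The sets $\mathcal X_j$ are $\sigma$-compact. If $\dim_P\mathcal X<k(1-2^{-m})$ and the $A_j$ are independent Gaussian matrices, then $\mathcal X_m=\emptyset$ almost surely.*

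*Proof.* For a compact set $Y$ and $\tau>0$, define $Y_j(\tau)$ by the same recursion starting from $Y$, but requiring $|x-y|\ge\tau$. These sets are compact. If compact sets $Y^l$ increase to $\mathcal X$, induction on $j$ shows that $\mathcal X_j$ is the increasing union of the sets $Y^l_j(1/l)$. This proves the first claim.

Choose $n$ with $\dim_P\mathcal X<n<k(1-2^{-m})$. Packing dimension equals modified upper box dimension [8], so the $Y^l$ can be chosen with upper box dimension less than $n$. It suffices to prove that $Y_m(\tau)=\emptyset$ almost surely, for one such set $Y$ and one $\tau$.

Choose $\eta>0$ so small that $\kappa=k-(k+1)\eta$ satisfies $n<\kappa(1-2^{-m})$. For small $\delta<\tau/4$, take a $\delta$-net $F_0$ of $Y$ with $\#F_0\le\delta^{-n}$. Put
$$
F_j=\{x\in F_{j-1}:\ |x-y|\ge\tau/2\text{ and }|A_j(x-y)|\le\delta^{1-\eta}\text{ for some }y\in F_{j-1}\}.
$$
Suppose that $2\|A_j\|\le\delta^{-\eta}$ for all $j\le m$. By induction, every net point within $\delta$ of $Y_j(\tau)$ then lies in $F_j$.

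The set $F_{j-1}$ is independent of $A_j$. So (2) gives
$$
\mathbb E[\#F_j\mid A_1,\dots,A_{j-1}]\le C_\tau\,\delta^{k(1-\eta)}(\#F_{j-1})^2 .
$$
By Markov's inequality, outside an event of probability $O(\delta^\eta)$,
$$
\delta^\kappa\#F_j\le(\delta^\kappa\#F_{j-1})^2\qquad\text{for all }j\le m.
$$
Then $\#F_m\le\delta^{2^m(\kappa-n)-\kappa}<1$, so $F_m$ is empty.

The event $Y_m(\tau)\ne\emptyset$ is therefore contained in events whose probability tends to $0$ with $\delta$. ∎

**Lemma 6 (Peeling; cf. [29]).** *If $\mathcal X_m=\emptyset$, then every signed measure $\nu$ on $\mathcal X$ satisfies*
$$
\|\nu\|\le\sum_{j=1}^m2^{m-j}\|A_j\nu\|. \tag{13}
$$

*Proof.* Let $D_j=\mathcal X_{j-1}\setminus\mathcal X_j$ and $e_j=|\nu|(\mathcal X\setminus\mathcal X_j)$.

Each point of $D_j$ is the only point of $\mathcal X_{j-1}$ in its $A_j$-fibre. So for compact $K\subset D_j$, the measure $A_j(\nu|_{\mathcal X_{j-1}})$ gives mass $\nu(K)$ to $A_jK$. Moreover, disjoint sets $K$ have disjoint images. The Hahn decomposition and inner regularity now give
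$$
|\nu|(D_j)\le\|A_j(\nu|_{\mathcal X_{j-1}})\|\le\|A_j\nu\|+e_{j-1}.
$$
Thus $e_j\le2e_{j-1}+\|A_j\nu\|$. Since $e_0=0$ and $e_m=\|\nu\|$, we obtain (13). ∎

**Proof of Theorem 2(1).** Give the domain of $U$ the norm $\max_j2^{j-m}\|g_j\|_\infty$. By Lemmas 5 and 6, almost surely $\|U^*\nu\|\ge\|\nu\|$ for all $\nu$. Hence the image under $U$ of the open unit ball contains the open unit ball of $C(\mathcal X)$. So every $f$ has a representation with $\|g_j\|_\infty\le2^{m-j+1}\|f\|_\infty$. ∎

### B.2 Sharpness

**Proof of Theorem 2(2).** Put $b=2^m$ and $\beta=k/(b(k-n))$. The hypothesis says that $\beta\ge1$. So the sets
$$
P_a=\{\lfloor l\beta\rfloor:\ l\ge1,\ l\equiv a\bmod b\},\qquad 0\le a<b,
$$
are disjoint. They satisfy $\#(P_a\cap[1,J])=J(k-n)/k+O(1)$.

Let $C_a\subset[0,1]$ be the compact set of numbers that have a binary expansion vanishing at all positions in $P_a$. Then $C_a$ is Ahlfors $(n/k)$-regular, and $C_a^k$ is Ahlfors $n$-regular.

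**Step 1: Every pattern of $b$ points occurs.** We claim that for all reals $t_0,\dots,t_{b-1}$ there is $x\in[0,1]$ with $x+t_a\in C_a+\mathbb Z$ for every $a$.

Suppose first that all $t_a\in2^{-J}\mathbb Z$. Choose the digits of $x\in2^{-J}\mathbb Z$ at positions $J,J-1,\dots,1$, in that order. The $l$-th digit of $x+t_a$ depends only on the digits of $x$ at positions $\ge l$, and it flips when the $l$-th digit of $x$ flips. Each $l$ lies in at most one $P_a$, so the corresponding digit of $x+t_a$ can be made zero.

The general case follows by compactness. Applying the claim to each coordinate gives the same statement in $\mathbb R^k$, with $C_a^k+\mathbb Z^k$.

**Step 2: The set.** Work in $\mathbb R^{k+1}\subset\mathbb R^d$. By compactness, there are $c>0$ and a finite set $\mathcal E$ of unit vectors with the following property. For any unit vectors $u_1,\dots,u_m$, some $e\in\mathcal E$ has $|e\cdot u_j|\ge c$ for all $j$.

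Let $Y$ be the union of the sets $C_a^k+z$, over all $a$ and all $z\in\mathbb Z^k$ with $\|z\|_\infty\le m/c+2$. For each $e\in\mathcal E$, identify $e^\perp$ with $\mathbb R^k$ by a linear isometry, and let $Y_e\subset e^\perp$ be the resulting copy of $Y$. Put
$$
\mathcal X=\bigcup_{e\in\mathcal E}\big(Y_e+\{0,e,\dots,me\}\big).
$$
This is a finite union of Ahlfors $n$-regular sets, so it is Ahlfors $n$-regular.

**Step 3: The obstruction.** Given any $A_1,\dots,A_m$, take unit vectors $u_j\in\mathbb R^{k+1}\cap\ker A_j$. Choose $e$ as in Step 2, and put $v_j=u_j/(e\cdot u_j)$. Then $v_j-e\in e^\perp$ and $|v_j-e|\le1/c$.

Apply Step 1 to the $2^m$ points $\sum_j\omega_j(v_j-e)$, where $\omega\in\{0,1\}^m$. This gives $x\in e^\perp$ such that all the points $x_\omega=x+\sum_j\omega_jv_j$ lie in $\mathcal X$.

The functional $f\mapsto\sum_\omega(-1)^{|\omega|}f(x_\omega)$ vanishes on every function $g\circ A_j$, because $A_jv_j=0$. On the polynomial $(e\cdot y)^m$ it takes the value $\pm m!$. So this polynomial is at uniform distance at least $m!/2^m$ from every sum (1). ∎

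**Proof of Theorem 2(3).** By Frostman's lemma, $\mathcal X$ carries a probability measure $\nu$ with $\iint|x-y|^{-k}\,d\nu\,d\nu<\infty$. For a Borel set $D$ and a Gaussian matrix $A$, Plancherel's theorem gives, as in Kaufman's argument [14],
$$
\mathbb E\|A(\nu|_D)\|_{L^2}^2=\frac1{(2\pi)^{k}}\int_{\mathbb R^k}\iint_{D\times D}e^{-|u|^2|x-y|^2/2}\,d\nu\,d\nu\,du=C\iint_{D\times D}\frac{d\nu\,d\nu}{|x-y|^{k}}.
$$
Take finite Borel partitions $\mathcal P_l$ of $\mathcal X$ whose mesh tends to $0$. The sum of the right side over $D\in\mathcal P_l$ tends to $0$. By Fatou's lemma, almost surely
$$
\liminf_l\ \sum_{j\le m}\sum_{D\in\mathcal P_l}\|A_j(\nu|_D)\|_{L^2}^2=0 .
$$
Fix such a tuple. By averaging over signs, there are measures $\nu_l=\sum_{D\in\mathcal P_l}\pm\nu|_D$ for which $\sum_j\|A_j\nu_l\|_{L^2}^2$ is at most this double sum.

The sets $A_j\mathcal X$ are bounded, so $\liminf_l\sum_j\|A_j\nu_l\|=0$. But $\|\nu_l\|=1$. Hence $U^*$ is not bounded below. ∎

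## Appendix C. Proof of the Approximation and Learning Guarantees

When $n\ge k$, a typical tube may meet many cells, so such tubes cannot be discarded. We use cancellation in $\ell^2$ instead, and sample the directions with crowded tubes more often.

We need the matrix Bernstein inequality [33, Theorem 6.1.1]. Let $X_j$ be independent centred $D\times D$ matrices with $\|X_j\|\le B$. Suppose that $\sum_j\mathbb EX_j^\top X_j$ and $\sum_j\mathbb EX_jX_j^\top$ have norm at most $v$. Then
$$
\mathbb P\Big(\big\|\sum_jX_j\big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2/2}{v+Bt/3}\Big).
$$
Integrating in $t$ gives
$$
\mathbb E\big\|\sum_jX_j\big\|^2\lesssim v\log(2D)+B^2\log^2(2D). \tag{14}
$$

**Lemma 7 (Sampling in Dimension at Least $k$).** *Let $n\ge k$ and $p=2$. For each $i$ there are $m_i\lesssim(i+1)^22^{iw}$ matrices $A_{i,j}$ and weights $0\le\tau_{i,j}\le1$ such that (9) holds for*
$$
\rho_{i,z}(y)=\sum_{j\le m_i}\tau_{i,j}\,\gamma_{A_{i,j}}\big(A_{i,j}(y-z)\big).
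$$

*Proof.* Fix $i$. For a Gaussian matrix $A$ put
$$
\Lambda(A)=\max_{z\in Z_i}\sum_{z'\in Z_i}e^{-|A(z-z')|}\ge1,\qquad W=\mathbb E\Lambda(A).
$$

**Step 1: The most crowded tube.** We have $e^{-|v|}=\int_{\mathbb R^k}\mathsf P(u)e^{\mathrm iu\cdot v}\,du$, where $\mathsf P(u)=c_k(1+|u|^2)^{-(k+1)/2}$ is the Poisson kernel. Hence
$$
\Lambda(A)\le\int \mathsf P(u)\Big|\sum_{z\in Z_i}e^{\mathrm iu\cdot Az}\Big|\,du .
$$
By (4),
$$
\mathbb E\Big|\sum_ze^{\mathrm iu\cdot Az}\Big|^2=\sum_{z,z'}e^{-|u|^2|z-z'|^2/2}\lesssim2^{in}\min\{2^i,1+|u|^{-1}\}^n .
$$
By the Cauchy–Schwarz inequality,
$$
W\lesssim2^{in/2}\int \mathsf P(u)\min\{2^i,1+|u|^{-1}\}^{n/2}\,du\lesssim(i+1)2^{iw}.
$$
Indeed, the integral is $O(1)$ if $n<2k$, $O(i+1)$ if $n=2k$, and $O(2^{i(n/2-k)})$ if $n>2k$.

**Step 2: Variance.** Fix $y\in B(0,4\ell)$ and $|\beta|\le r+d$. Define matrices indexed by $Z_i\times Z_i$:
$$
K_A(z',z)=\partial_y^\beta\big[\gamma_A(A(y+z'-z))\big],\qquad\Psi(z',z)=\partial^\beta\psi(y+z'-z).
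$$
Lemma 3 gives $\mathbb EK_A=\Psi$.

For $a\in\mathbb R^{Z_i}$, put $\hat a(\xi)=\sum_za_ze^{-\mathrm i\xi\cdot z}$ and
$$
H_A(a)=\mathbf 1_{\mathcal S}(A)\int_{\mathbb R^k}\frac{|A^\top u|^{d-k}}{(1+|A^\top u|)^{d+1}}\,|\hat a(A^\top u)|^2\,du .
$$
Since $I\ge r+2d$, we have $|\xi|^{|\beta|}|\hat\psi(\xi)|\lesssim(1+|\xi|)^{-d-1}$. So (11) and the Cauchy–Schwarz inequality give
$$
|\langle K_Aa,a'\rangle|^2\lesssim H_A(a)H_A(a').
$$

We bound $H_A$ in two ways. By (10) and the periodicity of $\hat a$,
$$
\mathbb EH_A(a)=c_0\int_{\mathbb R^d}(1+|\xi|)^{-d-1}|\hat a(\xi)|^2\,d\xi\lesssim\|a\|_2^2 .
$$
Also, for every $A$,
$$
H_A(a)\lesssim\int \mathsf P(u)|\hat a(A^\top u)|^2\,du=\sum_{z,z'}a_za_{z'}e^{-|A(z-z')|}\le\Lambda(A)\|a\|_2^2 .
$$
It follows that
$$
\|K_A\|\lesssim\Lambda(A),\qquad\|K_Aa\|_2^2+\|K_A^\top a\|_2^2\lesssim\Lambda(A)H_A(a).
$$

**Step 3: Importance sampling.** Let $\mathbb P'$ be the law with density $\Lambda/W$ with respect to the Gaussian law. Put $X=WK_A/\Lambda(A)$. Then $\mathbb E'X=\Psi$ and $\|X\|\lesssim W$. Moreover,
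$$
\mathbb E'\big(\|Xa\|_2^2+\|X^\top a\|_2^2\big)\lesssim W\,\mathbb EH_A(a)\lesssim W\|a\|_2^2 .
$$
For $M\ge1$, draw $m_i=\lceil M(i+1)W\rceil$ independent matrices $A_{i,j}$ from $\mathbb P'$. Set $\tau_{i,j}=W/(m_i\Lambda(A_{i,j}))\le1$. Neither the law nor the weights depend on $y$ or $\beta$.

Let $\Delta_{y,\beta}=\Psi-\sum_j\tau_{i,j}K_{A_{i,j}}$. Apply (14) with $B,v\lesssim W/m_i$ and $\log(2\#Z_i)\lesssim i+1$. This gives $\mathbb E'\|\Delta_{y,\beta}\|^2\lesssim1/M$.

The Sobolev embedding $H^{r+d}\subset C^r$ on each ball $B(z',4\ell)$ gives
$$
\Big[\sum_za_z(\psi(\cdot-z)-\rho_{i,z})\Big]_i^2\lesssim\|a\|_2^2\sum_{|\beta|\le r+d}\int_{B(0,4\ell)}\|\Delta_{y,\beta}\|^2\,dy .
$$
The last sum has expectation $O(1/M)$, uniformly in $i$. For a large fixed $M$, some realization therefore satisfies (9). ∎

**Proof of Theorem 3.** Normalize $\|f\|_{B^s_{p,q}(\mathcal X)}=1$. Take $\rho_{i,z}$ from Lemma 4 if $n<k$, and from Lemma 7 otherwise. By Lemma 2,
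$$
\Big\|f-\sum_{i\le J}f_i\Big\|_{B^\alpha_{p,q}(\mathcal X)}\lesssim2^{-J(s-\alpha)}.
$$
Take $2^J$ to be a sufficiently large constant multiple of $G$. The partial sum lies in the span $V$ of the functions $\rho_{i,z}(2^i\cdot)$ with $i\le J$. By (4), $\dim V\lesssim2^{Jn}$.

If $n<k$, the elements of $V$ are already shallow $k$-KANs. They use only $A_1,\dots,A_{m_J}$, so their width is $O(J)$. Their size is $O(\sum_{i\le J}m_i2^{in})=O(J2^{Jn})$. Take $V_\varepsilon=V$.

If $n\ge k$, the partial sum has $\sum_{i\le J}m_i\lesssim J^22^{Jw}$ terms. Its outer functions are
$$
g(v)=\tau_{i,j}\sum_zc_{i,z}\,\gamma_{A_{i,j}}(2^iv-A_{i,j}z).
$$
They are supported in a fixed ball. Since $\|c_i\|_1\lesssim2^{in}$, they satisfy $\|g\|_{C^{I-d}}\lesssim2^{J(n+I-d)}$.

Replace each $g$ by $Q_{J'}g$, where $J'=\lceil(1+\eta/(2k))J\rceil$. By (3),
$$
\|g-Q_{J'}g\|_{C^r}\lesssim2^{J(n+r)-J\eta(I-d-r)/(2k)}.
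$$
The $C^r$ norm dominates the $B^\alpha_{p,q}(\mathcal X)$ norm, and $\|A_{i,j}\|\le2$ whenever $g\ne0$. As $w\le n$, the total additional error is $O(2^{-Js})$ once $\eta(I-d-r)/(2k)>2n+r+s$.

The replacement is linear in the coefficients $c_{i,z}$. So the resulting networks lie in a linear space $V_\varepsilon$ of dimension $O(2^{Jn})$. Their size is $O(J^22^{Jw}2^{J'k})=O(G^{w+k+\eta})$. ∎

**Proof of Corollary 1.** Under the stated assumptions, [10, Theorem 11.3] shows that truncated least squares over a linear space $V$ satisfies
$$
\mathbb E\|\hat f-f\|^2_{L^2(P)}\le C\max\{\sigma^2,1\}\frac{(1+\log N)\dim V}{N}+8\inf_{h\in V}\|h-f\|^2_{L^2(P)} .
$$
Use Theorem 3 with $\alpha=0$ and $p=2$. The right side is then $O(\varepsilon^{-n/s}N^{-1}\log N+\varepsilon^2)$. Choose $\varepsilon\asymp(\log N/N)^{s/(2s+n)}$. ∎
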